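# Balanced Composite Networks with a Shared Error: Each Wide Level Only Halves the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite neural network can be built by merging pre-trained components along a tree, training and freezing one node at a time. We ask what this achieves when the components have one source of error in common, with independent random strengths. Joint training on $K$ such components has loss of order $1/K$. For a balanced tree of large fan-in $b$, we determine the loss at every depth $H$: it is roughly $1/(b^2+b2^H)$. Two levels match joint training up to a constant, and the next $\log_2 b$ or so gain almost nothing. Eventually each level multiplies the number of components by $b$ and the loss by $1/2+O(b^{-1/3})$. The constant $1/2$ does not depend on the distribution of the strengths.

For positive strengths, we also prove that every fan-in, including two, loses a power of $K$ against joint training. Small depth is not the cause: we construct a binary tree of frozen nodes with depth $O(\log K)$ and loss $O(1/K)$.

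## I. Introduction

Pre-trained models for the same task often make related mistakes. For instance, several air-quality predictors may all miss the same pollution source, each to a different degree. Averaging does not remove such an error. A trained combination can remove it, by subtracting a strongly affected model from a weakly affected one.

Yang and Chen [1] proposed two ways to build such combinations. The Deep Binary Composite Network (DBCN) inserts one component at a time. The Balanced Base Composite Network (BBCN) merges the components in pairs, then merges the results in pairs, and so on. In both, a node is frozen once it has been trained. They argue that each extension lowers the loss with high probability, and they leave open when the improvements diminish.

We ask a concrete form of this question: *can a balanced composite network cancel a single shared error, and how much does each level gain?* One might expect a level of fan-in $b$ to divide the loss by almost $b$. Every node is optimal for its inputs, and different subtrees use different components. In fact, for large $b$, the long-run gain per level is a factor of two.

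The reason is that a node can cancel the shared error only to the extent that its inputs differ in it. All nodes of a level cancel nearly the same fraction, so they leave little difference for the next level. New differences come mainly from the sampling fluctuations of a sum of squares. The factor two is the variance of the square of a standard Gaussian.

Our contributions are as follows. (1) For large fan-in we determine the loss at all depths, including an initial plateau and the halving law. (2) For every fan-in, including the binary BBCN, we prove a polynomial gap to joint training. (3) We give a binary construction of logarithmic depth that closes this gap up to a constant. The lower bounds for networks of least-squares nodes in [2]–[5] use specially designed instances. Ours hold for every distribution in a standard model of correlated errors.

Section II defines the model. Section III analyzes balanced networks, and Section IV gives the construction. Section V covers related work and Section VI concludes. Two longer proofs are in the Appendix.

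## II. Concept of Composite Networks with a Shared Error

Let $\langle\cdot,\cdot\rangle$ be the $L_2$ inner product of the data distribution. The loss of a predictor $g$ of the label $y$ is $\mathcal E(g)=\langle g-y,g-y\rangle$. The components are

$$f_j=y+A_j\varphi+\xi_j,\qquad j=1,2,\dots, \tag{1}$$

where $1,y,\varphi,\xi_1,\xi_2,\dots$ are orthonormal. Here $\varphi$ is the shared error, $A_j$ is its *loading* in component $j$, and $\xi_j$ is a private error.

A composite network is a rooted tree with distinct components at its leaves. Each internal node outputs the least-squares fit of $y$ on its children's outputs, and is then frozen. If $y,\varphi,\xi_j$ are jointly Gaussian, this fit is the conditional expectation of $y$ given the children. In that case our results also cover nodes that choose the best nonlinear function of their inputs.

We write $g_H$ for the output of the complete $b$-ary tree of depth $H$ on $f_1,\dots,f_K$, where $K=b^H$. The BBCN is the case $b=2$.

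The output of each node is a positive multiple of $\alpha y+\beta\varphi+\xi$, where $\alpha>0$ and $\xi$ is a unit vector spanned by the private errors below the node. We call $(\alpha,\beta)$ its *state*. A leaf has state $(1,A_j)$. A subscript $i$ marks a child and a prime marks the parent.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $P$ | $\alpha^2/(1+\beta^2)$, the precision of a node |
| $x$ | $\alpha\beta/(1+\beta^2)$ |
| $Q$ | $\sum_i\alpha_i^2$ |
| $\bar a$ | $\sum_i\alpha_i\beta_i/Q$, the children's mean loading |
| $\eta$ | $\sum_i(\beta_i-\bar a\alpha_i)^2$, the children's dispersion |
| $\theta$ | $\arctan\big(\bar a\sqrt{Q\eta}/(1+\eta)\big)$ |

**Lemma 1.** *There is a unit vector $t$ with $(\alpha',\beta')=\sum_i t_i(\alpha_i,\beta_i)$. The parent has loss $1/(1+P')$, and*

$$\alpha'=\sqrt Q\cos\theta,\qquad \beta'=\frac{\bar a\,\alpha'}{1+\eta},\qquad \sqrt\eta\,\beta'=\sin\theta,\qquad \frac1{P'}=\frac1Q+\frac{\bar a^2}{1+\eta}. \tag{2}$$

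*Moreover,*

$$P'=\min_u\Big[u^2+\sum_i(\alpha_i-u\beta_i)^2\Big],\quad\text{attained at}\quad u=x'=\frac{\sum_i\alpha_i\beta_i}{1+\sum_i\beta_i^2}. \tag{3}$$

*Proof.* The children's private errors are orthonormal. For a unit vector $t$, the best multiple of the corresponding combination therefore has loss $1/(1+P(t))$, where

$$P(t)=\frac{(t\cdot\vec\alpha)^2}{t^\top(I+\vec\beta\vec\beta^\top)t}.$$

By Cauchy–Schwarz, the maximizer is proportional to $(I+\vec\beta\vec\beta^\top)^{-1}\vec\alpha=\vec\alpha-u\vec\beta$, where $u=\vec\alpha\cdot\vec\beta/(1+|\vec\beta|^2)$. The maximum is $Q-u\,\vec\alpha\cdot\vec\beta$, which equals the minimum in (3).

Write $\vec\beta=\bar a\vec\alpha+\vec d$, so that $\vec d\perp\vec\alpha$ and $|\vec d|^2=\eta$. Then $t$ is proportional to $(1+\eta)\vec\alpha-Q\bar a\vec d$. This gives (2), and then $x'=P'\beta'/\alpha'=u$. ∎

With a single child, (3) shows that $P=\min_u[u^2+(\alpha-u\beta)^2]$ at every node.

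**Example 1.** Let the loadings be $1,3,1,3,\dots$. One node that sees all $K$ components has $1/P=1/K+4/(K+1)$. In the BBCN, every first-level node has $\beta/\alpha=2/3$. All higher nodes therefore have $\eta=0$, and the loss never falls below $4/13$. The question is how much of this effect survives when the loadings are random.

## III. Theoretical Analysis

From now on, $\Pr$, $\mathbb E$ and the norms $\|\cdot\|_q$ refer to the randomness of the loadings. We use three assumptions.

- **A1.** The components have the form (1).
- **A2.** The $A_j$ are independent copies of a bounded variable $A$ with mean $\mu>0$, variance $s^2$, and at least three points in its support.
- **A3** (not needed for Theorem 1). $0<A_-\le A\le A_+$ for some constants $A_\pm$.

Training a tree of linear nodes jointly gives the least-squares fit on all its leaves. By (2) and the law of large numbers, that fit has loss $(1+\mu^2/s^2+o(1))/K$ almost surely. This is our benchmark.

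### A. Balanced Networks with Large Fan-in

**Theorem 1.** *Assume A1 and A2. There are constants $b_0$ and $C$, depending only on the law of $A$, with the following property. Let $b\ge b_0$ and $\epsilon=b^{-1/3}$. There are positive numbers $\ell_H$ such that, for every $H\ge2$,*

$$\Pr\big\{\,|\mathcal E(g_H)/\ell_H-1|\le C\epsilon\,\big\}\ge1-b^{-10},$$

*and these numbers satisfy:*

*(a) (All depths.) $\big|\log\big(\ell_H\,(b^2+b2^H)\big)\big|\le C(1+H\epsilon)$.*

*(b) (Plateau.) If $3\le H\le\log_2b$, then $\big|\ell_H\,b^2s^4/\mu^2-1\big|\le C(2^H/b+H\epsilon)$.*

*(c) (Halving.) If $H\ge2\log_2b$, then $\big|\ell_{H+1}/\ell_H-\tfrac12\big|\le C\epsilon$.*

There is no upper limit on $H$. This is the main difficulty: a deep tree contains many atypical nodes, and we must show that their influence does not spread.

The states at one level are independent and identically distributed. We describe their law by

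$$m=\frac{\mathbb E[\alpha\beta]}{\mathbb E\alpha^2},\quad r=\beta-m\alpha,\quad v=b\,\mathbb Er^2,\quad U=b\,m^2\,\mathbb E\alpha^2,\quad \vartheta=\arctan\frac{\sqrt{Uv}}{1+v}.$$

Thus $m,v,\vartheta$ are the nominal values of $\bar a,\eta,\theta$ at the next merge. Put $\hat\alpha=\alpha/\|\alpha\|_2$ and $\hat r=r/\|r\|_2$, so that $\mathbb E[\hat\alpha\hat r]=0$. Finally, let

$$\zeta=\hat\alpha\hat r\cos\vartheta-(\hat r^2-1)\sin\vartheta,\qquad \kappa=\mathbb E\zeta^2 .$$

The first tool is an exact formula for the parent's deviation from its nominal loading $m/(1+v)$. For a nonempty set $I$ of children, define

$$X_I=\frac{\sum_{i\in I}\alpha_ir_i}{(\sum_{i\in I}\alpha_i^2)^{1/2}},\qquad \eta_I=\sum_{i\in I}r_i^2-X_I^2=\min_c\sum_{i\in I}(\beta_i-c\alpha_i)^2 .$$

We omit the subscript when $I$ contains all the children.

**Lemma 2.** *Let $Y=(1+v)\beta'-m\alpha'$. If $\eta_I>0$, then*

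$$Y=X\cos\theta-\frac{\eta-v}{\sqrt\eta}\sin\theta, \tag{4}$$

$$|Y|\le\Big(\sum_{i\notin I}r_i^2\Big)^{1/2}+|X_I|+\frac{|\eta_I-v|}{\sqrt{\eta_I}}. \tag{5}$$

*Proof.* By (2), $Y=(\bar a-m)\alpha'-(\eta-v)\beta'$. Since $(\bar a-m)\sqrt Q=X$, this is (4).

Let $\omega=\eta-\eta_I\ge0$. Then $|\eta-v|/\sqrt\eta\le\sqrt\omega+|\eta_I-v|/\sqrt{\eta_I}$. Also $|X|\cos\theta+\sqrt\omega\,|\sin\theta|\le(X^2+\omega)^{1/2}$, and $X^2+\omega=X_I^2+\sum_{i\notin I}r_i^2$. These give (5). ∎

In (5), the children outside $I$ enter with coefficient one, however extreme their states are. The next lemma shows that typical deviations are multiplied by $\sqrt\kappa$. When $\kappa$ is near 2, atypical nodes therefore fade relative to typical ones.

Let $p=(\log b)^2$. Call a level *$B$-regular* if

$$m>0,\quad b^{-2}\le v\le BU,\quad U\le b^3,\quad \kappa\ge1/B,\quad \|\hat\alpha\|_4,\|\hat r\|_4\le B,\quad \|\hat\alpha\|_p,\|\hat r\|_p\le p.$$

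We write $\simeq$ for equality up to a factor $1+O(\epsilon)$, and $\asymp$ for equality up to constant factors.

**Lemma 3.** *Suppose that a level is $B$-regular and that $b$ is large in terms of $B$. The next level satisfies the following, with implied constants depending only on $B$.*

*(i) With probability at least $1-b^{-10}$, we have $1/P'\simeq m^2\big(\frac1U+\frac1{1+v}\big)$.*

*(ii) $m'\simeq\dfrac m{1+v}$, $\quad v'\simeq\dfrac{\kappa v}{(1+v)^2}$, $\quad U'\simeq\dfrac{b\sin^2\vartheta}{v}$.*

*(iii) $\|\hat\alpha'\|_4,\|\hat r'\|_4\le2$ and $\kappa'=1+\sin^2\vartheta'+O(\epsilon)$.*

*(iv) $\|\hat r'\|_p\le1.01\,\kappa^{-1/2}\|\hat r\|_p+O(\sqrt p)+O(\epsilon)\|\hat\alpha'\|_p$.*

*(v) $\|\hat\alpha'\|_p\le2\|\hat\alpha\|_p/\cos\vartheta$. If $v\le1$, then also $\|\hat\alpha'\|_p\le2/\sin\vartheta$.*

The proof is in the Appendix.

*Proof of Theorem 1.* A subscript $h$ denotes the level, with the leaves at level 0.

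**The first three levels.** We have $m_0=\mu$, $v_0=bs^2$ and $U_0=b\mu^2$, so $\tan\vartheta_0\to\mu/s$ as $b\to\infty$. Hence $\zeta_0$ tends to a polynomial of degree two in $A$. By A2 this polynomial does not vanish almost surely, so $\kappa_0$ has a positive limit. Fix $B\ge2$ such that level 0 is $B$-regular for all large $b$.

Applying Lemma 3 successively gives, for $h=1,2,3$,

$$m_h\simeq\frac{\mu}{bs^2},\qquad v_h\asymp\frac1b,\qquad U_h\asymp b^{h-1},\qquad\tan^2\vartheta_h\asymp b^{h-2}. \tag{6}$$

In these three steps $\cos\vartheta$ is bounded below. Parts (iv) and (v) thus give $\|\hat\alpha_h\|_p=O(1)$ and $\|\hat r_h\|_p=O(\sqrt p)$. Together with (iii), this shows that each new level is $B$-regular, as needed to take the next step.

**All later levels.** We claim that every level $h\ge3$ is $B$-regular, with $v_3\le v_h\le1/2$ and $\tan^2\vartheta_h\ge\sqrt b$. Suppose this holds through level $h$. By (iii), $\kappa_h=2+O(\epsilon)$. Hence

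$$v_{h+1}\simeq T(v_h),\qquad m_{h+1}\simeq\frac{m_h}{1+v_h},\qquad U_{h+1}\simeq\frac b{v_h},\qquad\text{where } T(v)=\frac{2v}{(1+v)^2}. \tag{7}$$

The map $T$ is increasing on $[0,1]$. It satisfies $T(v)\ge1.28v$ on $[0,1/4]$ and maps $[1/4,1/2]$ onto $[0.32,4/9]$. So $v_3\le v_{h+1}\le1/2$. By (7), we also have $b\le U_{h+1}\le b^3$ and $\tan^2\vartheta_{h+1}\ge b/3$.

Part (v) gives $\|\hat\alpha_{h+1}\|_p\le3$. Part (iv) then gives

$$\|\hat r_{h+1}\|_p\le0.72\,p+O(\sqrt p)\le p.$$

Part (iii) supplies the remaining conditions. The claim follows, and the constants in (7) do not depend on $h$.

**Solving the recursion.** Let $h_*$ be the first level $h\ge3$ with $v_h\ge1/4$. From level 3 until then, $v_h$ grows by a factor of at least $5/4$ per level. Thus $h_*=O(\log b)$ and $\sum_{1\le h<h_*}v_h=O(1)$. By (6) and (7), $v_h\asymp2^h/b$ for $1\le h\le h_*$, and so $h_*=\log_2b+O(1)$.

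From level $h_*$ on, $v_h$ stays in $[1/4,1/2]$. On this interval $T$ has Lipschitz constant at most $0.77$ and fixed point $\sqrt2-1$. Therefore

$$|1+v_h-\sqrt2|\le0.77^{\,h-h_*}+O(\epsilon)\qquad(h\ge h_*). \tag{8}$$

For $h\ge1$, define $\ell_{h+1}=m_h^2\big(\frac1{U_h}+\frac1{1+v_h}\big)$. Then $\ell_{h+1}\asymp m_h^2$. For $h\ge2$ we have $1/U_h=O(1/b)$, so $\ell_{h+1}\simeq m_h^2/(1+v_h)$.

By (7), the ratio $v_h/m_h^2$ is multiplied by $2+O(\epsilon)$ at every level $h\ge3$. Hence it equals $b2^he^{O(1+h\epsilon)}$. Since $v_h\asymp\min(1,2^h/b)$, this proves (a).

Part (b) follows from (6), (7) and the bound $\sum_{1\le h<H}v_h=O(2^H/b)$.

For (c), note that

$$\frac{\ell_{H+1}}{\ell_H}\simeq\frac1{(1+v_{H-1})(1+v_H)}.$$

Now apply (8), using $0.77^{\log_2b}\le\epsilon$.

Finally, (a) gives $\ell_H=O(b^{-2})$ uniformly in $H$. On the event in Lemma 3(i), we therefore have $\mathcal E(g_H)=1/(1+P_H)\simeq\ell_H$. ∎

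**Corollary 1.** *Fix $b\ge b_0$ and let $H\to\infty$. Almost surely, every limit point of $\log(1/\mathcal E(g_H))/\log K$ equals*

$$\frac{1+O(b^{-1/3})}{\log_2b}.$$

*Proof.* We have $\mathbb EP_H\le\mathbb E\alpha_H^2\le b^2/m_H^2=O(b^2/\ell_{H+1})$. By Markov's inequality and Borel–Cantelli, eventually $P_H\le H^2b^2/\ell_{H+1}$.

Conversely, the root's loss is at most that of each of the $b^k$ independent nodes at level $H-k$. Take $k=\lceil\sqrt H\rceil$. By Theorem 1 and Borel–Cantelli, eventually $\mathcal E(g_H)\le(1+C\epsilon)\ell_{H-k}$. Now use Theorem 1(a). ∎

Thus the exponent, which is 1 for joint training, tends to zero as the nodes become wider.

### B. Balanced Networks with Any Fan-in

For small $b$, the sums at a node do not concentrate. A different argument still gives a polynomial gap.

**Theorem 2.** *For every $b\ge2$ there is $\gamma<1$, depending only on $b$, such that under A1–A3,*

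$$\mathbb E\big[1/\mathcal E(g_H)\big]\le CK^\gamma\qquad\text{for all }H\ge1.$$

*Here $C$ depends on $b$ and the law of $A$. In particular, for any $\gamma'\in(\gamma,1)$, the loss is at least $K^{-\gamma'}$ with probability at least $1-CK^{\gamma-\gamma'}$.*

In this subsection, $\|\cdot\|$ means $\|\cdot\|_4$. Let $z$ be a fixed linear combination of $\alpha$ and $\beta$. Lemma 1 gives $z'=t\cdot\vec z$, so

$$\|z'\|^4\le\mathbb E|\vec z|^4=b\|z\|^4+b(b-1)\|z\|_2^4\le b^2\|z\|^4. \tag{9}$$

Consequently, both $\|\alpha\|$ and $D=\min_u\|\alpha-u\beta\|$ grow by a factor of at most $\sqrt b$ per level. We show that they cannot both stay near this maximal rate.

Let $w=\alpha\beta$. Under A3, all states are positive by (2). Equations (2) and (3) give

$$\frac{\sum_iw_i}{1+\sum_i\beta_i^2}\le w'\le\sum_iw_i,\qquad \beta'\le\frac{\sum_iw_i}{\sqrt Q}. \tag{10}$$

Since $w_i=(1+\beta_i^2)x_i$, equation (3) also gives $x'\ge\min_ix_i$. Hence every node has $w\ge x\ge c_0$, where $c_0=A_-/(1+A_+^2)$.

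**Lemma 4.** *Let $\Psi=\|w\|/\|\alpha\|+\|\beta\|/(50b)$. There is $\delta>0$, depending only on $b$, with the following property. If $\|\alpha'\|\ge e^{-\delta}\sqrt b\,\|\alpha\|$ and $D'\ge e^{-\delta}\sqrt b\,D>0$, then $\Psi'\le0.9\,\Psi$.*

The proof is in the Appendix.

*Proof of Theorem 2.* We first find $\tau=\tau(b)>0$ such that

$$D_n\le b^{n/2}e^{-\tau n}\qquad\text{for all large }n. \tag{11}$$

Suppose that (11) fails at $n$. Put $d_h=\log(b^{h/2}/\|\alpha_h\|)$ and $d_h^*=\log(b^{h/2}/D_h)$. Both sequences are nondecreasing, and $0\le d_h\le d_h^*\le\tau n$ for $h\le n$. So the hypothesis of Lemma 4 fails in at most $2\tau n/\delta$ of the first $n$ steps.

In any step, (9) and (10) give $\Psi_{h+1}\le\sqrt b\,e^{d_{h+1}-d_h}\Psi_h$. Therefore, if $\tau$ is small in terms of $b$,

$$\Psi_h\le\Psi_0\,0.9^h\,(2\sqrt b)^{2\tau n/\delta}e^{\tau n}\le\Psi_0\,0.95^h\qquad(n/4\le h\le n). \tag{12}$$

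On the other hand, (10) and the arithmetic–geometric mean inequality give

$$\mathbb E\log w_{h+1}\ge\log b+\mathbb E\log w_h-b\|\beta_h\|^2 .$$

Sum this over $n/4\le h<n$, starting from $w\ge c_0$. By (12), the last terms have a bounded sum. Hence $\|w_n\|\ge c\,b^{3n/4}$, with $c>0$ independent of $n$. It follows that $\Psi_n\ge c\,b^{n/4}$, which contradicts (12) for large $n$. This proves (11).

Now take $n=\lfloor H/3\rfloor$ and let $u$ attain $D_n$. Since $\alpha_n\le b^{n/2}$, we have $\beta_n=w_n/\alpha_n\ge c_0b^{-n/2}$. Thus $|u|\le2\|\alpha_n\|/\|\beta_n\|\le2b^n/c_0$. For large $H$, (9) and (11) give

$$\mathbb EP_H\le u^2+\|\alpha_H-u\beta_H\|^2\le u^2+b^{H-n}D_n^2\le4K^{2/3}/c_0^2+Ke^{-2\tau n}.$$

The theorem follows with $\gamma=\max\{2/3,\ 1-2\tau/(3\log b)\}$. ∎

## IV. Composite Network Construction

The upper nodes of a balanced network lack inputs that differ enough in their loadings. Unused components can supply such inputs. To *insert* a component means to merge it with the current root in a new two-input node, as the DBCN does. Algorithm 1 makes a constant number of insertions after each balanced merge.

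> **Algorithm 1: Interleaved Composite Network** $\mathcal T_j$, with parameters $n_0$ and $k$.
>
> 1. If $j=0$, take one unused component, insert $n_0-1$ more, and return the result.
> 2. Otherwise, build two copies of $\mathcal T_{j-1}$ on unused components and merge their roots.
> 3. Insert $k$ more unused components, one at a time, and return the result.

Components are taken in index order, so the wiring does not depend on the realized loadings. The network has $K=2^j(n_0+k)-k$ leaves and depth $n_0-1+j(k+1)$.

**Theorem 3.** *Assume A1–A3. There are constants $n_0,k,C$ and $c>0$, depending only on the law of $A$, such that the following hold for $K\ge2$.*

*(a) Inserting $K$ components in index order gives loss at most $C/K$ with probability at least $1-e^{-cK}$.*

*(b) Algorithm 1 has the same guarantee, with depth $O(\log K)$.*

*(c) Inserting the components in increasing order of their own losses, as prescribed in [1], gives loss at least $c$.*

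*Proof.* Consider inserting a component of loading $A$ at a root with values $P$ and $x$. Let $\nu=1/(1+\beta^2)=1-x^2/P$. Then $u^2+(\alpha-u\beta)^2=P+(u-x)^2/\nu$. So (3) gives

$$P'=P+\frac{(1-Ax)^2}{1+\nu A^2},\qquad x'-\frac1A=\frac{x-1/A}{1+\nu A^2}. \tag{13}$$

Let $x_*=2/A_-$. Leaves satisfy $0<x\le x_*$, and insertions preserve this bound.

(a) The increments of $P$ are nonnegative and bounded. Their conditional means are at least

$$c_1=\frac{\min_u\mathbb E(1-Au)^2}{1+A_+^2}>0.$$

The Azuma–Hoeffding inequality gives the claim.

(b) If $x>x_*$, then (13) gives $x'\le x$ and $P'\ge P+c_2x^2$, where $c_2=A_-^2/(4+4A_+^2)$. Since $P\ge x^2$, it follows that $\nu'\ge c_2/(1+c_2)$. Each further insertion made while $x>x_*$ therefore multiplies $x$ by at most a constant less than one. So a constant number $k$ of insertions brings any $x\le2x_*$ down to at most $x_*$.

When two roots with $x_1,x_2\le x_*$ are merged, (3) gives

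$$x'\le x_1+x_2\le2x_*,\qquad P'\ge P_1+P_2-(x')^2\ge P_1+P_2-4x_*^2 .$$

By induction, the root of $\mathcal T_j$ has $x\le x_*$. Its precision is at least the sum of the precisions of its $2^j$ copies of $\mathcal T_0$, minus $4x_*^22^j$.

Choose $n_0$ with $c_1(n_0-1)\ge8x_*^2$. The precisions of the copies are then independent and bounded, with mean at least $8x_*^2$. Hoeffding's inequality gives the claim.

(c) Since $\mathcal E(f_j)=1+A_j^2$, the loadings are now nondecreasing. Once $P\ge2x_*^2$, we have $\nu\ge1/2$ at all later steps. Let $x_j$ be the root's value after $j$ components. From that point on, the gaps $\Gamma_j=|x_{j-1}-1/A_j|$ satisfy

$$\Gamma_{j+1}\le\frac{\Gamma_j}{1+A_-^2/2}+\frac1{A_j}-\frac1{A_{j+1}}.$$

Their sum is therefore bounded independently of $K$. The increments of $P$ are at most $A_+^2\Gamma_j^2$, so $P$ stays bounded. ∎

## V. Related Work

**Stacking and forecast combination.** Combining trained predictors by a further fit goes back to Bates and Granger [9] and Wolpert [10]. Forecast errors with a common component are studied, for example, by Elliott [11]. Lemma 1 is the usual minimum-variance calculation for a one-factor covariance. In sensor fusion, combining local estimates is known to fall short of centralized estimation when the sensors share process noise [12]. The architectures studied here and the question of diminishing improvements come from [1].

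**Networked information aggregation.** The closest general model is that of Kearns, Roth and Ryu [2], in which agents on a directed acyclic graph pass on least-squares predictions. They give worst-case bounds in terms of depth, and their experiments on trees lead them to suggest analyses beyond the worst case. Pal [3] strengthens the lower bounds. Bateni et al. determine the optimal worst-case rate on paths [4] and the optimal size and depth for exact aggregation [5]. Some hard instances in [4], [5] also have a large common component, with parameters chosen to obstruct a given depth. In Theorem 1, any distribution satisfying A2 is fixed first, and the rate is then determined from both sides at all depths.

**Learning in hierarchies.** Kanoria and Montanari [6] prove a polynomial loss in effective sample size for testing on regular trees with quantized messages. With binary messages, the best gain per level is about $b/2$, so their exponent tends to one as $b$ grows. Our messages are real numbers, yet the gain is about 2 and the exponent tends to zero.

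Stolarczyk et al. [7] and Dasaratha and He [8] study Gaussian agents who lose information because their inputs reuse the same signals. In a result of similar flavor to ours, [8] shows that certain networks aggregate at most two additional signals per generation in the long run, however large the generations are. Our trees use each component once, and our factor two is multiplicative and has a different origin.

## VI. Conclusions

One shared error is enough to make a balanced composite network polynomially worse than joint training. For large fan-in, the improvements nearly stop after the second level, and they later resume at a factor of two per level. A constant number of insertions after each merge restores the rate $1/K$ at logarithmic depth.

Our analysis assumes that each node is fitted exactly, and we have not optimized $b_0$ or $\gamma$. For $b=2$ we prove a polynomial gap but do not determine the exponent. That exponent, and the gain per level when there are several shared errors, remain open.

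## Appendix: Remaining Proofs

We use two standard inequalities [13]. Let $W_1,\dots,W_b$ be independent copies of a centered variable $W$, let $q\ge2$, and let $C$ denote an absolute constant.

- *Marcinkiewicz–Zygmund:* $\|\sum_iW_i\|_q\le C\sqrt{qb}\,\|W\|_q$.
- *Bernstein:* if $|W|\le L$, then
$$\Pr\Big\{\Big|\sum_iW_i\Big|>u\Big\}\le2\exp\Big(-\frac{u^2}{2b\,\mathbb EW^2+2Lu/3}\Big),$$
and consequently $\|\sum_iW_i\|_q\le C(\sqrt{qb}\,\|W\|_2+qL)$.

### Proof of Lemma 3

Put $\rho=\|r\|_2=\sqrt{v/b}$ and $\alpha_*=\sqrt b\,\|\alpha\|_2\cos\vartheta$.

We begin with a crude bound for use on rare events. Lemma 1 gives $\alpha'\le\sum_i\alpha_i$ and $|\beta'|\le\sum_i(m\alpha_i+|r_i|)$. Regularity gives $m\|\alpha\|_2/\rho=\sqrt{U/v}\le b^{5/2}$, $v\le Bb^3$ and $\cos^{-2}\vartheta\le b^3$. Hence

$$\max\Big\{\frac{\alpha'}{\alpha_*},\ \sqrt v\,|\beta'|,\ \frac{|Y|}\rho\Big\}\le\Lambda:=b^6\sum_i(\hat\alpha_i+|\hat r_i|). \tag{14}$$

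**Step 1: a typical node.** Let

$$S_1=\frac1b\sum_i\hat\alpha_i^2,\quad S_2=\frac1b\sum_i\hat\alpha_i\hat r_i,\quad S_3=\frac1b\sum_i\hat r_i^2,\quad\Delta=|S_1-1|+|S_2|+|S_3-1|.$$

The summands have $L_{p/2}$ norm at most $p^2$. By Marcinkiewicz–Zygmund, $\|\Delta\|_{p/2}=O(p^{5/2}/\sqrt b)$. By Markov's inequality, the event $G=\{\Delta\le\epsilon\}$ satisfies $\Pr(G^c)\le b^{-p/20}$.

Directly from the definitions,

$$Q=b\|\alpha\|_2^2S_1,\quad \bar a=m\Big(1+\sqrt{\frac vU}\,\frac{S_2}{S_1}\Big),\quad X=\frac{\sqrt v\,S_2}{\sqrt{S_1}},\quad\eta=v\Big(S_3-\frac{S_2^2}{S_1}\Big). \tag{15}$$

On $G$, each of $Q,\bar a,\eta$ is thus within a factor $1+O(\Delta)$ of its nominal value. The same follows for $\tan\theta$, $\sin\theta$ and $\cos\theta$. With (2), this proves (i). With (2) and (4), it also gives, on $G$,

$$\frac{\alpha'}{\alpha_*}=1+O(\Delta),\qquad\frac Y\rho=Z+O(\sqrt b\,\Delta^2),\qquad\text{where } Z=\frac1{\sqrt b}\sum_i\zeta_i .$$

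Here $\|\sqrt b\,\Delta^2\|_4=O(p^5/\sqrt b)=O(\epsilon)$. Both $\Lambda$ and $Z$ have $L_8$ norm at most $b^8$. Their restrictions to $G^c$ therefore have $L_4$ norm at most $b^{8-p/160}$. We conclude that

$$\|\alpha'/\alpha_*-1\|_4=O(\epsilon),\qquad\|Y/\rho-Z\|_4=O(\epsilon). \tag{16}$$

**Step 2: low moments.** By (16), $\|\alpha'\|_2\simeq\alpha_*$ and $\|\hat\alpha'-1\|_4=O(\epsilon)$. The definitions of $m'$ and $r'$ give

$$(1+v)m'=m+\frac{\mathbb E[\hat\alpha'Y]}{\|\alpha'\|_2},\qquad(1+v)r'=Y-\mathbb E[\hat\alpha'Y]\,\hat\alpha'. \tag{17}$$

Since $\mathbb EZ=0$ and $\mathbb EZ^2=\kappa\asymp1$, equation (16) gives $\mathbb E[\hat\alpha'Y]=O(\epsilon\rho)$. Also

$$\Big(\frac\rho{m\alpha_*}\Big)^2=\frac1b\Big(\frac vU+\frac{v^2}{(1+v)^2}\Big)=O(1/b).$$

Thus $(1+v)m'\simeq m$ and $(1+v)\|r'\|_2\simeq\sqrt\kappa\,\rho$. Furthermore,

$$U'\simeq\frac{bU\cos^2\vartheta}{(1+v)^2}=\frac{b\sin^2\vartheta}v.$$

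This proves (ii).

Since $\|\zeta\|_4=O(p^2)$, independence gives $\mathbb EZ^3=O(p^6/\sqrt b)$ and $\mathbb EZ^4=3\kappa^2+O(p^8/b)$. By (16) and (17), $\|\hat r'-Z/\sqrt\kappa\|_4=O(\epsilon)$. Hölder's inequality now yields

$$\mathbb E[(\hat\alpha'\hat r')^2]=1+O(\epsilon),\qquad\mathbb E[\hat\alpha'(\hat r')^3]=O(\epsilon),\qquad\mathbb E[(\hat r')^4]=3+O(\epsilon).$$

Expanding the square in the definition of $\kappa'$ gives $\kappa'=\cos^2\vartheta'+2\sin^2\vartheta'+O(\epsilon)$. This proves (iii).

**Step 3: high moments.** Let $I$ be the set of children for which both $\hat\alpha_i$ and $|\hat r_i|$ are at most $b^{1/10}$. A child lies outside $I$ with probability $\pi_0\le2(pb^{-1/10})^p$.

Define $S_k^I$ and $\Delta^I$ as in Step 1, summing only over $I$ but still dividing by $b$. The truncated summands are bounded by $b^{1/5}$ and have variance at most $B^4$. Truncation changes their means by at most $B^2\sqrt{\pi_0}\le1/b$. By Bernstein's inequality,

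$$\|\Delta^I\|_p=O(\sqrt{p/b}).$$

Let $F=\{\Delta^I\le1/10\}$. One child contributes at most $b^{-4/5}$ in absolute value to each $S_k^I$. Bernstein's inequality for the other children therefore shows that $F^c$ has probability at most $e^{-\sqrt b}$, conditionally on any one child. Hence

$$\|\Lambda\mathbf 1_{F^c}\|_p\le2b^7p\,e^{-\sqrt b/p}=o(1). \tag{18}$$

On $F$, the analogue of (15) for $I$ gives $\eta\ge\eta_I\ge v/2$. Then (5) gives

$$\frac{|Y|}\rho\le R+O(\sqrt b\,\Delta^I),\qquad\text{where } R^2=\sum_{i\notin I}\hat r_i^2 .$$

Let $N_i$ count the children other than $i$ that lie outside $I$. By considering the largest term of $R^2$, we obtain

$$R^p\le\sum_i(1+N_i)^{p/2}|\hat r_i|^p\le\sum_i2^{pN_i/2}|\hat r_i|^p .$$

Since $N_i$ is independent of child $i$,

$$\mathbb ER^p\le b\,(1+2^{p/2}\pi_0)^b\,\|\hat r\|_p^p\le2b\,\|\hat r\|_p^p .$$

Now $(2b)^{1/p}\to1$ as $b\to\infty$. Using (14) and (18) on $F^c$, we get

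$$\|Y\|_p/\rho\le(1+o(1))\|\hat r\|_p+O(\sqrt p). \tag{19}$$

Together with (17) and $(1+v)\|r'\|_2\simeq\sqrt\kappa\,\rho$, this proves (iv).

The inequality $(\alpha')^2\le\sum_i\alpha_i^2$ gives $\|\alpha'\|_p\le\sqrt b\,\|\alpha\|_p$, and hence the first bound in (v).

For the second bound, note that $\sqrt v\,m\alpha_*/(1+v)=\sin\vartheta$. The definition of $Y$ therefore gives

$$\sin\vartheta\cdot\frac{\alpha'}{\alpha_*}\le\sqrt v\,|\beta'|+\sqrt v\,|Y|.$$

On $F$, (2) gives $\sqrt v\,|\beta'|\le\sqrt{v/\eta}\le\sqrt2$. By (14) and (18), the first term on the right has $L_p$ norm at most $\sqrt2+o(1)$. If $v\le1$, then (19) shows that the second has norm $O(p/\sqrt b)$. This proves (v). ∎

### Proof of Lemma 4

Here $b$ is fixed and $\|\cdot\|=\|\cdot\|_4$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over the law of the children.

**Step 1: the mean of $w$ is small.** Let $z$ be a linear combination of $\alpha$ and $\beta$ with $\|z\|=1$ and $\|z'\|\ge e^{-\delta}\sqrt b$. Both inequalities in (9) are then equalities up to $o(1)$. The second gives $\mathbb Ez^2=1-o(1)$, and so

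$$\big\||z|-1\big\|^4\le\mathbb E(z^2-1)^2=o(1).$$

The first then shows that, with probability $1-o(1)$, the vector $\vec z$ is within $o(1)$ of one of $\pm\sqrt b\,t$.

Apply this first to $\alpha/\|\alpha\|$. Since $\alpha$ and $\alpha'$ are positive, we find that $\alpha/\|\alpha\|\to1$ and $\sqrt b\,t\to(1,\dots,1)$ in probability.

Next apply it to $z=(\alpha-u\beta)/D$, where $u$ attains $D$. This is allowed because $\|z'\|\ge D'/D$. The independent variables $z_1$ and $z_2$ then have the same sign with probability $1-o(1)$. So there is a fixed sign $\chi\in\{\pm1\}$ with $\|z-\chi\|=o(1)$.

The minimality of $u$ gives $\mathbb E[z^3\beta]=0$. Since $\beta>0$,

$$\|\beta\|_1=\mathbb E[(1-\chi z^3)\beta]\le\|1-\chi z^3\|_{4/3}\,\|\beta\|=o(1)\|\beta\|.$$

By Hölder's inequality and interpolation,

$$\|w\|_1\le\|\alpha\|\,\|\beta\|_{4/3}\le\|\alpha\|\,\|\beta\|_1^{2/3}\|\beta\|^{1/3}=o(1)\|\alpha\|\,\|\beta\|. \tag{20}$$

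**Step 2: contraction.** Let $M=\|w\|/\|\alpha\|$. In the expansion of $\mathbb E(\sum_iw_i)^4$, each mixed term is at most $\|w\|_3^4$. Also $\|w\|_3\le\|w\|_1^{1/9}\|w\|^{8/9}$. So (10) and Young's inequality give

$$\|w'\|\le b^{1/4}\|w\|+b\|w\|_3\le(b^{1/4}+0.01)\|w\|+C_b\|w\|_1 .$$

Divide by $\|\alpha'\|\ge e^{-\delta}\sqrt b\,\|\alpha\|$ and use (20). Since $b\ge2$, for small $\delta$ we obtain

$$M'\le0.86\,M+o(1)\|\beta\|. \tag{21}$$

If $Q\ge\|\alpha\|^2/4$, then (10) gives $\beta'\le2\sum_iw_i/\|\alpha\|$. Otherwise every child has $\alpha_i<\|\alpha\|/2$. In that case, with indices taken cyclically,

$$\beta'\le\sum_i\beta_i\,\mathbf 1\{\alpha_{i+1}<\|\alpha\|/2\}.$$

By independence and Step 1, the last sum has norm $o(1)\|\beta\|$. Thus

$$\|\beta'\|\le2bM+o(1)\|\beta\|. \tag{22}$$

Combining (21) and (22) gives $\Psi'\le0.9M+o(1)\|\beta\|$. For small enough $\delta$, this is at most $0.9\Psi$. ∎
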